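# Mixtures of Privately Learnable Distributions are Privately Learnable with a Quadratic Number of Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the sample complexity of differentially private (DP) density estimation changes when a class is replaced by the class of its mixtures. Without privacy, and also under pure DP, a learner that uses $m$ samples yields a learner for $k$-mixtures that uses $\tilde O(km)$ samples. We show that under approximate DP the worst-case answer is $\tilde\Theta(km^2)$. The upper bound assumes only a private learner for a single component. The lower bound is quadratic in $m$ already for two components, and for $k\ge3$ it also matches the upper bound in the accuracy and privacy parameters.

Our reduction never list decodes the components privately, and we prove that doing so can require exponentially many samples. The same method improves the reduction of Afzali, Ashtiani and Liaw, which assumes a locally small cover, from quadratic to linear in $k$.

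## 1 Introduction

Forming mixtures is a standard way to build a rich class of distributions from a simple one. In non-private density estimation this operation is cheap. If a class $\mathcal F$ can be learned in total variation (TV) distance from $m$ samples, then its $k$-mixtures can be learned from $\tilde O(km)$ samples [ABM18]. (In this section we suppress the accuracy and privacy parameters.) The same is true under pure differential privacy. There, a learner forces $\mathcal F$ to have a cover of size $e^{O(m)}$, and finite covers pass to mixtures [BKSW19].

Unbounded classes call for approximate DP, where mixtures have proved harder to handle. Afzali, Ashtiani and Liaw [AAL24] showed that the mixtures of $\mathcal F$ are privately learnable if $\mathcal F$ is list decodable and has a *locally small cover*. Their algorithm builds many lists of candidate mixtures and privately selects a common member. Its sample complexity is quadratic in both $k$ and $m$. It is natural to wonder whether the geometric hypothesis and the two squares belong to the method or to the problem. We therefore ask:

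> If we know only that $\mathcal F$ is privately learnable from $m$ samples, how many samples does it take to privately learn its $k$-mixtures?

One could run the given learner on disjoint batches until every component has had a batch to itself. This takes exponentially many samples. More generally, one could try to turn the learner into a private list decoder and apply the reduction of [AAL21]. We will show that every such approach is exponential in the worst case.

Another idea is to learn the mixture non-privately and then invoke the recent theorem that all learnable classes are privately learnable [AAB+26]. This needs a learner for $\mathcal F$ whose error is about $1/(km)$. Even if that accuracy comes for free, combining the theorem with [ABM18] gives about $k^3m^3$ samples. The agnostic version of the theorem gives $k^2m^2$, but a privately learnable class need not be agnostically learnable at all [BBKL23].

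We prove that the answer is $\tilde\Theta(km^2)$. Thus a private learner can replace the geometric hypothesis, and the dependence on $k$ is linear. In contrast with the non-private and pure DP settings, the square on $m$ is unavoidable. The obstruction is a form of common member selection. We construct a class in which each distribution reveals where to look in a long list, while a mixture of two distributions does not.

Section 2 fixes notation, Section 3 states the results, and Section 4 outlines the ideas. Sections 5–7 prove the upper bounds, and Section 8 proves the lower bounds.

## 2 Preliminaries

All distributions have densities with respect to a fixed $\sigma$-finite measure on a domain $\mathcal X$ whose $L_1$ space is separable. This includes densities on $\mathbb R^d$ and all distributions on a countable set. We identify a measure with its density, and assume all algorithms are measurable. The notation $\tilde O$ hides factors polylogarithmic in its argument.

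For finite measures $g,g'$, let $|g|$ be the total mass of $g$, and let
$$d_+(g,g')=\int (g-g')_+=\sup_E\,\big(g(E)-g'(E)\big).$$
This quantity satisfies the triangle inequality, and it equals $d_{\rm TV}$ on probability distributions. We write $k\text{-mix}(\mathcal F)$ for the set of convex combinations of at most $k$ members of $\mathcal F$.

**Definition 2.1 (Locally small cover [BKSW19]).** A set $\mathcal C\subseteq\mathcal F$ is a $(t,\gamma)$-locally small $\alpha$-cover if, for every $f\in\mathcal F$, at least one member of $\mathcal C$ is within TV distance $\alpha$ of $f$ and at most $t$ members are within distance $\gamma$.

### 2.1 Learning and list decoding

**Definition 2.2 (Learner).** An $(\alpha,\beta)$-learner for $\mathcal F$ takes i.i.d. samples from any $f\in\mathcal F$ and, with probability at least $1-\beta$, outputs a distribution within TV distance $\alpha$ of $f$.

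**Definition 2.3 (List decoder).** An $(L,m,\alpha,\beta,\gamma)$-list decoder for $\mathcal F$ takes $m$ i.i.d. samples from $(1-\gamma)f+\gamma f'$, where $f\in\mathcal F$ and $f'$ is arbitrary. It outputs at most $L$ distributions. With probability at least $1-\beta$, one of them is within TV distance $\alpha$ of $f$.

A learner or list decoder is *proper* if its outputs lie in the class.

### 2.2 Differential privacy

**Definition 2.4 ([DMNS06, DKM+06]).** Two datasets in $\mathcal X^n$ are neighbours if they differ in one entry. An algorithm $A$ is $(\varepsilon,\delta)$-DP if $\Pr[A(X)\in E]\le e^\varepsilon\Pr[A(X')\in E]+\delta$ for all neighbours $X,X'$ and all events $E$.

Throughout, $\varepsilon\in(0,1]$ and $\alpha,\beta,\delta\in(0,1)$.

## 3 Main Results

Our first result turns any private learner into a private learner for mixtures.

**Theorem 3.1 (Reduction).** *Suppose $\mathcal F$ has a $(1,\frac1{32m})$-DP $(\alpha_0,\frac13)$-learner that uses $m$ samples. Then $k\text{-mix}(\mathcal F)$ has an $(\varepsilon,\delta)$-DP $(3\alpha_0+\alpha,\beta)$-learner with sample complexity*
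$$\tilde O\left(\frac{k\,(m+\log(1/\beta))}{\alpha^2}+\frac{km\,(m+\log(1/\beta\delta))}{\alpha\varepsilon}\right).$$
*The new learner is proper if the given one is. If its samples come from $P=(1-\gamma)f+\gamma f'$, with $f\in k\text{-mix}(\mathcal F)$ and $f'$ arbitrary, then with probability at least $1-\beta$ its output is within $2\gamma+3\alpha_0+\alpha$ of $P$. It need not know $\gamma$.*

The second term in this bound is necessary.

**Theorem 3.2 (Lower bound).** *There are constants $c,C>0$ and classes $\mathcal F_m$, for $m\ge4$, with the following properties.*

1. *For all $\varepsilon,\delta$, the class $\mathcal F_m$ has a proper $(\varepsilon,\delta)$-DP $(\frac2m,\frac13)$-learner that uses $O(m\log(2/\delta)/\varepsilon)$ samples.*
2. *Let $m\ge C\log(2/\varepsilon)$ and $\delta\le\varepsilon^2/(16m)$. Let $k\ge3$ and $\alpha\le\frac1{64}$, or let $k=2$ and $\alpha=\frac1{64}$. Then every $(\varepsilon,\delta)$-DP $(\alpha,\frac13)$-learner for $k\text{-mix}(\mathcal F_m)$, proper or not, has sample complexity at least*
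$$c\cdot\frac{km\,(m+\log(1/\delta))}{\alpha\varepsilon}.$$

For large $m$, part 1 with $\varepsilon=1$ and $\delta=m^{-2}$ meets the hypothesis of Theorem 3.1 with $O(m\log m)$ samples. Hence, in the range of part 2 with $\alpha\ge12/m$, the two theorems agree up to logarithmic factors in all of $k,m,\alpha,\varepsilon$ and $\log(1/\delta)$.

The same class shows that Theorem 3.1 cannot be proved through private list decoding, however long the lists are allowed to be.

**Theorem 3.3 (Private list decoding).** *Suppose $\mathcal F_m$ has a $(1,\delta)$-DP $(L,n,\frac1{16},\frac13,\frac12)$-list decoder, where $L<\infty$ and $\delta\le\frac1{4n\log(12n)}$. Then $n\log(12n)\ge\frac16\sqrt{2^m-1}$.*

Our method also applies under the hypotheses of [AAL24].

**Theorem 3.4 (Locally small covers).** *Suppose $\mathcal F$ has a $(t,2\alpha_0)$-locally small $\alpha_0$-cover and a proper, non-private $(L,m,\alpha_0,\frac13,0)$-list decoder. Then $k\text{-mix}(\mathcal F)$ has a proper $(\varepsilon,\delta)$-DP $(3\alpha_0+\alpha,\beta)$-learner with sample complexity*
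$$\tilde O\left(\frac{k\,(m+\log(tL/\beta))}{\alpha^2}+\frac{km\,(m+\log(tL/\beta\delta))}{\alpha\varepsilon}\right).$$

For comparison, with constant $\beta$ and $\alpha_0=\Theta(\alpha)$, the bound of [AAL24] is
$$\tilde O\left(\Big(\frac{\log(1/\delta)+k\log(tL)}{\varepsilon}+\frac{km}{\alpha\varepsilon}\Big)\Big(\frac{k\log L}{\alpha^2}+\frac{km}{\alpha^3}\Big)\right).$$

**Remark 3.5.** These results concern sample complexity only, and our algorithm is not computationally efficient. For each choice of parameters, the proof of Theorem 3.2(2) uses a subclass of $\mathcal F_m$ on a finite domain. The lower bound therefore also holds for a class that is privately learnable to every accuracy. We do not know whether it holds for a class whose members can be identified *exactly* from $m$ samples.

## 4 Technical Challenges and Contributions

**Lists without a cover.** The cover in [AAL24] ensures that different subsamples propose exactly the same hypothesis. We obtain such coincidences by running the given learner on all $m$-tuples of the data with shared randomness. The usual conversion from privacy to replicability would square $m$ before mixtures are even considered [BGH+23], so we aim for a weaker property.

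**Depth.** The depth of a hypothesis is the number of points that must be deleted before no $m$-tuple proposes it. Privacy of the given learner implies that no single point accounts for much of the probability of a typical output. We deduce that $mr$ samples from one component give an accurate hypothesis of depth $\Omega(r)$. Samples from the other components can only increase this depth.

**A linear dependence on $k$.** One point can affect the depths of all $k$ components of a candidate mixture. We therefore divide the data among the components, and charge a candidate for any weight that exceeds what the depth within its own part justifies. A single point then affects a single term. A component that depends on one point can always be removed at a profit, which makes the exponential mechanism private even though its range depends on the data.

**Tests that depend on the data.** The minimum distance estimator compares candidates on sets defined by other candidates. A single new point can create a new candidate, and with it a test that changes every score. To prevent this, we maximize over a fixed family of tests. Each test is charged for its unjustified weight, and its components may be struck out at a price equal to their weight.

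**Hiding a position.** In our hard class, roughly one sample in $m$ is a list of up to $2^m-1$ keys. The key at one secret position approximately describes the distribution. Other samples reveal that position through a parity constraint, and mixing the two parities erases it. Privately selecting from the lists then takes $\Omega(m)$ lists, and hence $\Omega(m^2)$ samples. We make all keys close to one another and arrange them as a fingerprinting code, so that any accurate learner can be used to perform such a selection.

## 5 Deep List Decoding

Let $\mathcal H$ be a countable set of distributions. A *list map* $\Lambda$ assigns a set $\Lambda(S)\subseteq\mathcal H$ to each $S\in\mathcal X^m$.

**Definition 5.1 (Depth).** Let $X\in\mathcal X^n$. A *witness* for $h\in\mathcal H$ is a tuple $I$ of $m$ distinct indices with $h\in\Lambda(X_I)$. For $J\subseteq[n]$, let $\operatorname{depth}(h,X,J)$ be the smallest size of a set of indices that meets every witness contained in $J$. We omit $J$ when $J=[n]$. Let $\mathcal L(X)$ be the set of hypotheses that have a witness, that is, those of positive depth.

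Depth is monotone in $J$. Changing an entry outside $J$ does not affect it. Changing an entry inside $J$ changes it by at most one, since that index can be added to the hitting set.

**Definition 5.2 (Deep decoder).** A random list map $\Lambda$, drawn independently of the data, is an $(m,L,\alpha_0,\beta_0)$-deep decoder for $\mathcal F$ if:

1. $\mathbb E|\Lambda(S)|\le L$ for every $S\in\mathcal X^m$.
2. For every $f\in\mathcal F$ and integer $r\ge1$, with probability at least $1-\beta_0-e^{-r/18}$ over $\Lambda$ and $Y\sim f^{mr}$, some $h$ has $d_{\rm TV}(h,f)\le\alpha_0$ and $\operatorname{depth}(h,Y)\ge r/12$.

The next lemma is the only place where we use the privacy of the given learner. Arrange $mr$ points in an $m\times r$ array $Y$. Each $I\in[r]^m$ selects one cell from every row, giving the tuple $Y_I=(Y_{1,I_1},\dots,Y_{m,I_m})$.

**Lemma 5.3.** *Let $A:\mathcal X^m\to\mathcal H$ be $(1,\frac1{32m})$-DP, and fix any array $Y$. Put*
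$$A_I(h)=\Pr[A(Y_I)=h],\qquad p(h)=r^{-m}\sum_I A_I(h).$$
*Call $h$ spread if at least $r/12$ cells are needed to meet every $I$ with $A_I(h)\ge p(h)/16$. Then the spread hypotheses have $p$-measure at least $3/4$.*

*Proof.* Let $A_{I,j}$ be the average of $A_{I'}$ over the $r$ tuples $I'$ that agree with $I$ outside row $j$. Let $E=\{h:A_I(h)>2eA_{I,j}(h)\}$. Averaging the privacy inequality over $I'$ gives
$$A_I(E)\le eA_{I,j}(E)+\tfrac1{32m}\le\tfrac12A_I(E)+\tfrac1{32m},$$
so $A_I(E)\le\frac1{16m}$.

Call a pair $(I,h)$ *typical* if $A_I(h)\ge p(h)/16$ and $A_I(h)\le2eA_{I,j}(h)$ for all $j\in[m]$. Under the joint law $r^{-m}A_I(h)$, each of these two conditions fails with probability at most $1/16$. Define
$$p'(h)=r^{-m}\sum_{I:\,(I,h)\text{ typical}}A_I(h).$$
Then $\sum_h(p(h)-p'(h))\le1/8$. It follows that the hypotheses with $p'(h)\ge p(h)/2>0$ have $p$-measure at least $3/4$.

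Fix such an $h$. The tuples through a given cell $(j,c)$ contribute at most
$$2e\,r^{-m}\sum_{I:\,I_j=c}A_{I,j}(h)=\frac{2e}{r}\,p(h)$$
to $p'(h)$. So at least $r/(4e)\ge r/12$ cells are needed to meet all $I$ for which $(I,h)$ is typical. Hence $h$ is spread. ∎

**Lemma 5.4.** *If $A:\mathcal X^m\to\mathcal H$ is a $(1,\frac1{32m})$-DP $(\alpha_0,\frac13)$-learner for $\mathcal F$, then $\mathcal F$ has an $(m,64\log(1/\beta_0),\alpha_0,\beta_0)$-deep decoder for every $\beta_0\in(0,1)$.*

*Proof.* Let $L=64\log(1/\beta_0)$. Draw independent exponential variables $(\xi_h)_{h\in\mathcal H}$ of mean one, and set
$$\Lambda(S)=\{h:\ \xi_h\le L\cdot\Pr[A(S)=h]\}.$$
Since $\Pr[\xi_h\le x]\le x$, we have $\mathbb E|\Lambda(S)|\le L$.

Arrange $Y\sim f^{mr}$ in an array, and let $p$ be as in Lemma 5.3. Apply Claim A.1 to $\phi(S)=\Pr[d_{\rm TV}(A(S),f)>\alpha_0]$. Except with probability $e^{-r/18}$, the hypotheses farther than $\alpha_0$ from $f$ have $p$-measure at most $1/2$. In that case, the set $G$ of spread hypotheses within $\alpha_0$ of $f$ has $p(G)\ge1/4$.

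Given such a $Y$, some $h\in G$ satisfies $\xi_h\le Lp(h)/16$, except with probability $e^{-Lp(G)/16}\le\beta_0$. Every $I$ with $A_I(h)\ge p(h)/16$ is then a witness for $h$. Since $h$ is spread, its depth is at least $r/12$. ∎

**Lemma 5.5.** *Under the hypotheses of Theorem 3.4, $\mathcal F$ has an $(m,tL\lceil\log_2(1/\beta_0)\rceil,\alpha_0,\beta_0)$-deep decoder with $\mathcal H\subseteq\mathcal F$.*

*Proof.* Let $\mathcal H$ be the cover. It is countable because it is locally small and $\mathcal F$ is separable. Draw $\lceil\log_2(1/\beta_0)\rceil$ independent seeds for the list decoder. Let $\Lambda(S)$ consist of the cover elements within $2\alpha_0$ of some output of the decoder on $S$ under one of these seeds. The size bound is immediate.

Fix $f$ and a cover element $h$ within $\alpha_0$ of it. By Markov's inequality, a seed has conditional success probability at least $1/3$ with probability at least $1/2$. So, except with probability $\beta_0$ over the seeds, $\Pr_{S\sim f^m}[h\in\Lambda(S)]\ge1/3$. Split $Y$ into $r$ disjoint blocks. By Hoeffding's inequality, at least $r/6$ of them are witnesses for $h$, except with probability $e^{-r/18}$. ∎

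## 6 Mixtures and Their Scores

In this section we fix a list map $\Lambda$ and a sample size $n$. Put
$$a=\alpha/5,\qquad \rho=48m/n,$$
and let $W$ be the set of positive multiples of $a/k$ that are at most one.

A *candidate* $g$ has $k$ ordered slots. Each slot is empty or holds a pair $(w_i,h_i)\in W\times\mathcal H$, and the weights sum to at most one. We also write $g$ for the measure $\sum_iw_ih_i$. We write $u\preceq g$ if $u$ is obtained from $g$ by emptying some slots, possibly none.

Let $\mathcal M$ be the countable set of all candidates. Let $\mathcal M(X)$ consist of those whose components all lie in $\mathcal L(X)$. It always contains the empty candidate.

**Definition 6.1 (Unjustified weight).** For $g\in\mathcal M$, let
$$U(g,X)=\min_{J_1,\dots,J_k}\ \sum_i\big(w_i-\rho\cdot\operatorname{depth}(h_i,X,J_i)\big)_+,$$
where the minimum is over pairwise disjoint subsets of $[n]$ and the sum is over the nonempty slots.

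In particular,
$$U(g,X)\ \ge\sum_{i:\ h_i\notin\mathcal L(X)}w_i. \tag{6.1}$$

**Definition 6.2 (Fit and loss).** Let $\hat P_X$ be the empirical distribution of $X$, and let $E_{u,v}=\{x:u(x)>v(x)\}$. For $g,g_1,g_2\in\mathcal M$, define
$$\operatorname{test}_{g_1,g_2}(g,X)=\min_{u\preceq g_1,\ v\preceq g_2}\Big[\hat P_X(E_{u,v})-g(E_{u,v})+(|g_1|-|u|)+(|g_2|-|v|)\Big],$$
$$\operatorname{fit}(g,X)=\sup_{g_1,g_2\in\mathcal M}\Big[\operatorname{test}_{g_1,g_2}(g,X)-U(g_1,X)-U(g_2,X)\Big],$$
$$\operatorname{loss}(g,X)=\operatorname{fit}(g,X)+2U(g,X).$$

The fit lies in $[0,1]$. Its supremum ranges over all of $\mathcal M$, which does not depend on $X$. The following lemma holds for every dataset and will give privacy.

**Lemma 6.3.** *Let $X,X'$ be neighbours and let $g\in\mathcal M$.*

1. *$|\operatorname{loss}(g,X)-\operatorname{loss}(g,X')|\le5\rho$.*
2. *Suppose slot $i$ of $g$ holds a component $h_i\notin\mathcal L(X')$, and let $g^-$ be $g$ with this slot emptied. Then $\operatorname{loss}(g^-,X)\le\operatorname{loss}(g,X)-a/k+2\rho$.*

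*Proof.* (1) For fixed disjoint $J_1,\dots,J_k$, the changed index belongs to at most one of these sets. So at most one depth changes, and by at most one. Thus $U$ has sensitivity at most $\rho$. Each test has sensitivity at most $1/n\le\rho$. The fit therefore has sensitivity at most $3\rho$, and the loss at most $5\rho$.

(2) Since $\operatorname{depth}(h_i,X')=0$, we have $\operatorname{depth}(h_i,X,J)\le1$ for all $J$. Hence $U(g^-,X)\le U(g,X)-(w_i-\rho)$. Also $g^-(E)\ge g(E)-w_i$ for every set $E$, so $\operatorname{fit}(g^-,X)\le\operatorname{fit}(g,X)+w_i$. The loss thus drops by at least $w_i-2\rho\ge a/k-2\rho$. ∎

The next lemma will give accuracy. It needs uniform convergence only for the finitely many sets defined by $\mathcal M(X)$.

**Lemma 6.4.** *Let $P$ be a distribution with $|\hat P_X(E_{u,v})-P(E_{u,v})|\le a$ for all $u,v\in\mathcal M(X)$. Let $g^*\in\mathcal M$ satisfy $U(g^*,X)=0$. Then $g^*\in\mathcal M(X)$, and*
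$$\operatorname{loss}(g^*,X)\le d_+(P,g^*)+a.$$
*Moreover, every $g\in\mathcal M(X)$ satisfies*
$$\operatorname{loss}(g,X)\ge d_+(P,g)-d_+(P,g^*)-d_+(g^*,P)-a.$$

*Proof.* By (6.1), $g^*\in\mathcal M(X)$. Given any $g_1,g_2$, obtain $u,v$ by emptying the slots whose components lie outside $\mathcal L(X)$. Then $u,v\in\mathcal M(X)$, and (6.1) gives $|g_1|-|u|\le U(g_1,X)$ and $|g_2|-|v|\le U(g_2,X)$. So
$$\operatorname{test}_{g_1,g_2}(g^*,X)-U(g_1,X)-U(g_2,X)\le\hat P_X(E_{u,v})-g^*(E_{u,v})\le d_+(P,g^*)+a.$$
This proves the first bound.

For the second, take $g_1=g^*$ and $g_2=g$. Let $u\preceq g^*$, $v\preceq g$ and $E=E_{u,v}$. Both $u$ and $v$ lie in $\mathcal M(X)$, and we have
$$\hat P_X(E)\ge u(E)-d_+(g^*,P)-a,\qquad g(E)\le v(E)+(|g|-|v|),$$
$$u(E)-v(E)=d_+(u,v)\ge d_+(u,g)\ge d_+(P,g)-d_+(P,g^*)-(|g^*|-|u|).$$
Together these give
$$\operatorname{test}_{g^*,g}(g,X)\ge d_+(P,g)-d_+(P,g^*)-d_+(g^*,P)-a.$$
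Finally, $\operatorname{loss}(g,X)\ge\operatorname{test}_{g^*,g}(g,X)-U(g,X)+2U(g,X)\ge\operatorname{test}_{g^*,g}(g,X)$. ∎

## 7 Proof of the Main Reduction

We apply the exponential mechanism [MT07] to the loss above.

> **Algorithm 1: Private mixture learner**
>
> **Input:** $X\in\mathcal X^n$ and an $(m,L,\alpha_0,\frac\beta{12k})$-deep decoder, with $L\ge1$.
>
> 1. Draw $\Lambda$. Replace every list with more than $\bar L=4n^mL/\beta$ members by the empty list.
> 2. Let $\lambda=\varepsilon/(20\rho)$. Sample $\hat g\in\mathcal M(X)$ with probability proportional to $\exp(-\lambda\operatorname{loss}(\hat g,X))$.
> 3. Return $\hat g/|\hat g|$, or a fixed member of $\mathcal H$ if $\hat g$ is empty.

**Theorem 7.1.** *Let $\Gamma=m\log n+\log(2kL/\alpha\beta)$. Suppose that, for a large enough absolute constant $C$,*
$$n\ge C\left(\frac{k\Gamma}{\alpha^2}+\frac{km\,(\Gamma+\log(1/\varepsilon\delta))}{\alpha\varepsilon}\right). \tag{7.1}$$
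*Then Algorithm 1 is $(\varepsilon,\delta)$-DP. Let $P=(1-\gamma)f+\gamma f'$, with $f\in k\text{-mix}(\mathcal F)$ and $f'$ arbitrary. On input $X\sim P^n$, the output is within TV distance $2\gamma+3\alpha_0+\alpha$ of $P$ with probability at least $1-\beta$.*

*Proof.* After step 1, every dataset satisfies
$$|\mathcal L(X)|\le K:=n^m\bar L,\qquad |\mathcal M(X)|\le K':=(1+Kk/a)^k.$$
Here $\log K=O(\Gamma)$ and $\log K'=O(k\Gamma)$. Note also that $\lambda=\varepsilon n/(960m)$.

**Utility.** Write $P=\sum_{i=1}^k\pi_if_i+\gamma f'$ with $f_i\in\mathcal F$. We consider four events, each of which fails with probability at most $\beta/4$.

*(i) No list $\Lambda(X_I)$ is truncated.* This follows from Markov's inequality and a union bound over at most $n^m$ tuples.

*(ii) Before truncation, there is an accurate candidate with no unjustified weight.* Round $\pi_i$ down to a multiple $w_i$ of $a/k$. Let $J_i$ index the samples drawn from component $i$. For each $i$ with $w_i>0$, a Chernoff bound gives $|J_i|\ge w_in/2$, except with probability $e^{-an/(8k)}$. In that case $J_i$ contains $mr_i$ samples, where by (7.1)
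$$r_i=\Big\lfloor\frac{w_in}{2m}\Big\rfloor\ge\frac{w_in}{4m}.$$
Given the component labels, these samples are i.i.d. from $f_i$. By Definition 5.2, except with probability $\frac\beta{12k}+e^{-an/(72km)}$, there is an $h_i$ with
$$d_{\rm TV}(h_i,f_i)\le\alpha_0,\qquad\operatorname{depth}(h_i,X,J_i)\ge r_i/12\ge w_i/\rho.$$
By (7.1), these failure probabilities sum to at most $\beta/4$.

Let $g^*$ be the candidate with slots $(w_i,h_i)$ for $w_i>0$. On events (i) and (ii),
$$U(g^*,X)=0,\qquad d_+(P,g^*)\le\gamma+a+\alpha_0,\qquad d_+(g^*,P)\le\alpha_0. \tag{7.2}$$

*(iii) The uniform convergence hypothesis of Lemma 6.4 holds.* Fix the truncated list map and an ordering of $\mathcal H$. A nonempty slot of a member of $\mathcal M(X)$ is described by a weight, a tuple of indices, and a position in the list of that tuple. We read a nonexistent position as an empty slot. The pairs $u,v\in\mathcal M(X)$ are thus covered by a fixed set of at most $K'^2$ descriptions.

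For a fixed description, $E_{u,v}$ is determined by at most $2km$ samples and is independent of the others. Since $2km/n\le a/2$, Hoeffding's inequality gives
$$\Pr\big[|\hat P_X(E_{u,v})-P(E_{u,v})|>a\big]\le2e^{-na^2/2}.$$
By (7.1), $2K'^2e^{-na^2/2}\le\beta/4$.

*(iv) The loss of $\hat g$ is within $a$ of the minimum over $\mathcal M(X)$.* This fails with probability at most $K'e^{-\lambda a}\le\beta/4$.

When all four events hold, Lemma 6.4 and (7.2) give
$$d_+(P,\hat g)\le2d_+(P,g^*)+d_+(g^*,P)+3a\le2\gamma+3\alpha_0+\alpha.$$
The returned distribution dominates the measure $\hat g$, so its TV distance from $P$ is at most $d_+(P,\hat g)$.

**Privacy.** The truncated list map is independent of the data, so we may fix it. Let $X,X'$ be neighbours. Write $\omega_X(g)=e^{-\lambda\operatorname{loss}(g,X)}$, and let $\Omega_X$ be the sum of $\omega_X$ over $\mathcal M(X)$.

Map each $g\in\mathcal M(X)\setminus\mathcal M(X')$ to the candidate $g^-\in\mathcal M(X)$ obtained by emptying its first slot whose component lies outside $\mathcal L(X')$. Each $g^-$ has at most $k|W|K\le k^2K/a$ preimages. By Lemma 6.3(2), $\omega_X(g)\le e^{\varepsilon/10-\lambda a/k}\,\omega_X(g^-)$. Therefore, on input $X$,
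$$\Pr[\hat g\notin\mathcal M(X')]\le\frac{k^2K}{a}\,e^{\varepsilon/10-\lambda a/k}\le\frac{\varepsilon\delta}4, \tag{7.3}$$
where the last step uses (7.1). The same bound holds with $X$ and $X'$ exchanged.

By Lemma 6.3(1), $\omega_X$ and $\omega_{X'}$ agree up to a factor $e^{\varepsilon/4}$. Summing over $\mathcal M(X)\cap\mathcal M(X')$ and using (7.3) for input $X'$ gives
$$\Omega_X\ge e^{-\varepsilon/4}(1-\varepsilon/4)\,\Omega_{X'}\ge e^{-3\varepsilon/4}\,\Omega_{X'}.$$
So $\omega_X(g)/\Omega_X\le e^\varepsilon\,\omega_{X'}(g)/\Omega_{X'}$ for every $g$ in the intersection. By (7.3), the remaining candidates have total probability at most $\delta$. Step 3 is post-processing. ∎

*Proof of Theorem 3.1.* Let $\mathcal H$ be a countable dense subset of the range of the given learner. Round the learner's output to the first member of $\mathcal H$ within distance $\alpha/6$. This preserves privacy and properness, and raises the error to at most $\alpha_0+\alpha/6$. Now apply Lemma 5.4, and then Theorem 7.1 with $\alpha/2$ in place of $\alpha$. Solving (7.1) for $n$ gives the stated bound. ∎

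*Proof of Theorem 3.4.* Combine Lemma 5.5 with Theorem 7.1. ∎

## 8 A Class Whose Mixtures are Hard to Learn Privately

### 8.1 The class

Let $M=2^m-1$, and let $v_1,\dots,v_M$ be the nonzero vectors of $\mathbb F_2^m$. For $q\in[0,1]^M$, we write $R\sim q$ for the random subset of $[M]$ that contains each $i$ independently with probability $q_i$.

**Definition 8.1.** The class $\mathcal F_m$ contains the point mass at a symbol $\star$. Each of its other members is specified by a label $\ell\in\mathbb N$, a position $j\in[M]$, a bit $b$, a finite nonempty set $Z\subset\mathbb N$, finite sets $Z_1,\dots,Z_M\subset\mathbb N$ called *keys*, and a vector $q\in[0,1]^M$. These must satisfy
$$q_j\ge\tfrac12,\qquad Z\subseteq Z_j,\qquad |Z_j|\le(1+\tfrac1m)|Z|.$$
A sample is a pair $(\ell,x)$, where $x$ has one of three distinguishable types:

- With probability $\frac12$, it is a *bulk point*, uniform on $Z$.
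- With probability $\frac12-\frac1m$, it is a *parity point*, uniform on $\{x\in\mathbb F_2^m:\langle x,v_j\rangle=b\}$.
- With probability $\frac1m$, it is a *key list* $\{(i,Z_i):i\in R\}$, with $R\sim q$.

The domain of this class is countable.

*Proof of Theorem 3.2(1).* With probability at least $0.99$, a batch of $O(m)$ samples contains $m+10$ parity points and a key list that includes position $j$. These parity points affinely span their hyperplane, except with probability $2^{-10}$. So a batch reveals the tuple $(\ell,j,b,Z_j)$ with probability at least $0.98$. For the point mass, it reveals $\star$.

By Claim A.2, this value can be released privately using $O(\log(2/\delta)/\varepsilon)$ disjoint batches. Given $(\ell,j,b,Z_j)$, output the member of $\mathcal F_m$ with the same $\ell,j,b$, with bulk set and all keys equal to $Z_j$, and with $q=(1,\dots,1)$. Its distance from the true distribution is at most $\frac1{2m}+\frac1m\le\frac2m$. In all other cases, output the point mass. ∎

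### 8.2 Selecting a member of the union

In this subsection and the next, the parameters satisfy the conditions of Theorem 3.2(2). Let $\sigma=\varepsilon/40$ and $B=\lfloor m/2\rfloor$. Let $\Pi$ be the law of a vector $q$ with independent $\mathrm{Beta}(\sigma,B)$ coordinates.

The integral $\int_0^1x^{\sigma-1}(1-x)^{B-1}dx$ is at most $1/\sigma$. Since $m\ge C\log(2/\varepsilon)$, it follows that
$$\Pr[q_i\ge\tfrac12]\ge\sigma\int_{1/2}^1(1-x)^{B-1}dx=\frac{\sigma2^{-B}}B\ge\frac1M.$$
Hence $\max_iq_i\ge\frac12$ with probability at least $1/2$. Let $\Pi^+$ be $\Pi$ conditioned on this event.

The next lemma shows that it is hard to privately find even an element that belongs to just one of the input sets.

**Lemma 8.2.** *Suppose an $(\varepsilon,\delta)$-DP algorithm maps sets $R_1,\dots,R_T\subseteq[M]$ to $J\in[M]\cup\{\bot\}$ and satisfies:*

- *(Soundness) On every input, $\Pr[J\notin\{\bot\}\cup R_1\cup\dots\cup R_T]\le\delta$.*
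- *(Completeness) If $q\sim\Pi$ and the $R_t\sim q$ are independent given $q$, then $\Pr[J\ne\bot]\ge1/8$.*

*Then $T\ge\max\{B/(7\varepsilon),\ \log(1/\delta)/(4\varepsilon)\}$.*

*Proof.* Draw the input as in the completeness condition. Let $c_i$ be the number of sets containing $i$, let $c_\bot=0$, and put $\mu=\mathbb E[c_J]$. The two conditions give $\mu\ge\frac18-\delta\ge\frac1{10}$.

Let $R'\sim q$ be one more set. Given $R_1,\dots,R_T$, the posterior mean of $q_i$ is $(c_i+\sigma)/(T+\sigma+B)$. Hence
$$\Pr[J\in R']\le\frac{\mu+\sigma}{T+B}.$$
Let $J^{(t)}$ be the output when $R_t$ is replaced by $R'$. Privacy, followed by the exchangeability of $R_t$ and $R'$, gives
$$\Pr[J\in R_t]\le e^\varepsilon\Pr[J^{(t)}\in R_t]+\delta=e^\varepsilon\Pr[J\in R']+\delta.$$
Summing over $t$, we obtain
$$\mu\le e^\varepsilon\frac{T}{T+B}(\mu+\sigma)+T\delta.$$
Suppose $T\le B/(7\varepsilon)$. Then $T/(T+B)\le1/(1+7\varepsilon)\le e^{-2\varepsilon}$ and $T\delta\le\varepsilon/224$. This gives the contradiction
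$$\frac\varepsilon{20}\le(1-e^{-\varepsilon})\mu\le\frac\varepsilon{40}+\frac\varepsilon{224}.$$

For the second bound, soundness gives $\Pr[J\ne\bot]\le\delta$ when all sets are empty. Changing the sets one at a time shows that, on any input,
$$\Pr[J\ne\bot]\le(T+1)e^{\varepsilon T}\delta\le e^{2\varepsilon T}\delta/\varepsilon.$$
Completeness and $\delta\le\varepsilon^2/64$ now give $e^{2\varepsilon T}\ge\varepsilon/(8\delta)\ge\delta^{-1/2}$. ∎

### 8.3 From learning mixtures to selection

*Proof of Theorem 3.2(2).* Let $A$ be an $(\varepsilon,\delta)$-DP $(\alpha,\frac13)$-learner for $k\text{-mix}(\mathcal F_m)$ that uses $n$ samples. Put
$$s=\max\{1,\lfloor(k-1)/2\rfloor\}\ge k/4,\qquad\tau=64\alpha,\qquad T=\Big\lceil\frac{12n\tau}{sm}\Big\rceil.$$
Let $\Delta=1/(4mM^2)$, and fix an integer $N\ge\max\{2n/\Delta,\ M/(\delta\Delta^2)\}$. We use $A$ to build an algorithm satisfying the hypotheses of Lemma 8.2.

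**The mixtures.** Fix a subset of $\mathbb N$ of size $(2mM+M-1)N$. Partition it uniformly at random into *layers* $C_0,\dots,C_M$ of sizes
$$|C_0|=|C_M|=mMN,\qquad|C_1|=\dots=|C_{M-1}|=N.$$
Set $Z=C_0$ and $Z_i=C_0\cup\dots\cup C_{i-1}$. Every key contains $Z$ and has size at most $(1+1/m)|Z|$.

Given $q$ with some $q_j\ge\frac12$, let $P_\ell$ be the average of the two members of $\mathcal F_m$ with label $\ell$, these parameters, and $b\in\{0,1\}$. The parity points of $P_\ell$ are uniform on $\mathbb F_2^m$, so $P_\ell$ does not depend on the choice of $j$.

Use a separate partition and a separate vector $q$ for each $\ell\in[s]$. Let $P$ put mass $1-\tau$ on $\star$ and weight $\tau/s$ on each $P_\ell$. Then $P\in k\text{-mix}(\mathcal F_m)$. (For $k=2$ we have $\tau=1$, so the point mass is absent.)

**The selection algorithm.** On input $R_1,\dots,R_T$, proceed as follows.

1. Draw independent partitions for all labels. Pick $\ell\in[s]$ uniformly. Draw an independent vector from $\Pi^+$ for every other label.
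2. Generate $n$ samples by the recipe for $P$, using $R_t$ for the $t$-th key list with label $\ell$. This does not require a vector $q$ for label $\ell$. If more than $T$ such lists are needed, return $\bot$.
3. Run $A$ to obtain $\hat P$. Let $G$ be the set of bulk points $x$ with $\hat P(\ell,x)\ge\tau/(4s|C_0|)$. For the layers of label $\ell$, compute $\theta_i=|G\cap C_i|/|C_i|$.
4. Return the first $i\in[M]$ with $\theta_{i-1}-\theta_i\ge1/(2M)$, or $\bot$ if there is none.

**Privacy.** Fix all randomness other than that of $A$. Changing one set $R_t$ changes at most one sample, so the algorithm is $(\varepsilon,\delta)$-DP.

**Completeness.** Suppose first that the sets are drawn from a vector $q\sim\Pi^+$, and that the supply of sets is unlimited. Then $A$ receives an i.i.d. sample from a random mixture $P$, and $\ell$ is independent of $(P,\hat P)$.

With probability at least $2/3$ we have $\|\hat P-P\|_1\le2\alpha$. In that case, at least half of the labels carry $L_1$ error at most $4\alpha/s$. So label $\ell$ has this property with probability at least $1/3$.

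Each point of $C_0$ has mass $\tau/(2s|C_0|)$ under $P$, and the other bulk points with label $\ell$ have mass zero. Every point of $G\triangle C_0$ therefore contributes at least $\tau/(4s|C_0|)$ to the error. This gives
$$|G\triangle C_0|\le16\alpha|C_0|/\tau=|C_0|/4.$$
Hence $\theta_0\ge3/4$ and $\theta_M\le1/4$, and step 4 returns an index.

The expected number of sets needed is $n\tau/(sm)$, so more than $T$ are needed with probability at most $1/12$. Thus $\Pr[J\ne\bot]\ge1/4$ under $\Pi^+$, and $\Pr[J\ne\bot]\ge1/8$ under $\Pi$.

**Soundness.** Fix an input and an index $i$ that lies in no $R_t$. Let $V=C_{i-1}\cup C_i$. Every key other than $Z_i$ either contains $V$ or is disjoint from it, and $Z_i$ does not appear in the sample. So the sample depends on how $V$ is split only through the set $Q$ of observed bulk points with label $\ell$. We have $Q\subseteq C_0$ and $|Q|\le n$.

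Condition on $\ell$, the other layers, the sample and $\hat P$. This fixes $G$, and $C_i$ is now a uniformly random subset of $V\setminus Q$ of the prescribed size. Let $\bar\theta=|G\cap V|/|V|$. The conditional mean of $\theta_i$ is within $n/N\le\Delta/2$ of $\bar\theta$, and its variance is at most $1/(4N)$.

If $i$ is returned, then
$$\bar\theta-\theta_i=\frac{|C_{i-1}|}{|V|}(\theta_{i-1}-\theta_i)\ge\frac1{2mM}\cdot\frac1{2M}=\Delta.$$
By Chebyshev's inequality, this has probability at most $1/(N\Delta^2)\le\delta/M$. A union bound over $i$ proves soundness.

Lemma 8.2 now gives $T=\Omega((m+\log(1/\delta))/\varepsilon)$. It also gives $T\ge2$, since $\delta\le1/64$. Therefore $n\ge smT/(24\tau)$, which is the claimed bound. ∎

### 8.4 Private list decoding

A mixture learner needs only one usable key. A list decoder can be forced to recover most of the usable keys at once.

*Proof of Theorem 3.3.* Let $N=48L$, and let $Z_1,\dots,Z_M$ be independent uniform $N$-subsets of $[2N]$. Let $P_q$ have label $1$ and the same three types and type probabilities as in Definition 8.1. Its bulk points are uniform on $[2N]$, its parity points are uniform on $\mathbb F_2^m$, and its key lists use $R\sim q$.

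Whenever $q_j\ge\frac12$, we can write $P_q=\frac12f_j+\frac12f'_j$. Here $f_j\in\mathcal F_m$ has position $j$, bit $0$ and bulk set $Z_j$. The distribution $f'_j$ has the opposite parity and bulk set $[2N]\setminus Z_j$.

Define an algorithm on sets $R_1,\dots,R_n$ as follows. Draw the keys. Generate $n$ samples by the recipe for $P_q$, using $R_t$ if sample $t$ is a key list, and run the list decoder. For each output $\hat f$, put
$$G(\hat f)=\{x\in[2N]:\hat f(1,x)\ge1/(4N)\}.$$
Return $y\in\{0,1\}^M$, where $y_j=1$ if and only if $|G(\hat f)\triangle Z_j|\le N/2$ for some output $\hat f$. This algorithm is $(1,\delta)$-DP. Let $F_j(q)=\mathbb E[y_j]$ when the $R_t\sim q$ are independent.

If $d_{\rm TV}(\hat f,f_j)\le1/16$, then $|G(\hat f)\triangle Z_j|\le N/2$. So $F_j(q)\ge2/3$ when $q_j=1/2$.

If $j$ lies in no $R_t$, the decoder's output is independent of $Z_j$. For a fixed set $G$, the variable $|G\triangle Z_j|$ has mean $N$ and variance at most $N$. Chebyshev's inequality and a union bound give $F_j(q)\le nq_j+4L/N$. So $F_j(q)\le1/6$ when $q_j=1/(12n)$.

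Now draw the $q_j$ independently from the density $1/(\kappa x(1-x))$ on $[\frac1{12n},\frac12]$, where $\kappa=\log(12n-1)$. Identify each $R_t$ with its indicator vector. Differentiating the polynomial $F_j$ gives
$$\mathbb E\Big[y_j\sum_t(R_{t,j}-q_j)\ \Big|\ q\Big]=q_j(1-q_j)\,\frac{\partial F_j}{\partial q_j}.$$
Integrating over $q$ and summing over $j$, we obtain
$$\sum_{t=1}^n\mathbb E\langle y,R_t-q\rangle\ge\frac M\kappa\Big(\frac23-\frac16\Big)=\frac M{2\kappa}.$$

Let $y^{(t)}$ be the output when $R_t$ is replaced by the empty set. Given $q$, it is independent of $R_t$. The positive part of $\langle y,R_t-q\rangle$ lies in $[0,M]$, so privacy gives
$$\mathbb E\langle y,R_t-q\rangle\le e\,\mathbb E\big|\langle y^{(t)},R_t-q\rangle\big|+\delta M\le\frac{e\sqrt M}2+\delta M.$$
Since $n\delta\le1/(4\kappa)$, the last two displays imply $\sqrt M\le2e\,n\kappa\le6n\log(12n)$. ∎

## 9 More on Related Work

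### 9.1 Privately learning mixtures

The closest work is [AAL24]. Its agnostic extension [AAL25] uses list global stability and is also quadratic in $k$. Aden-Ali, Ashtiani and Liaw [AAL21] reduce mixture learning to private list decoding. Theorems 3.1 and 3.3 together separate these two tasks exponentially. Ashtiani, Majid and Narayanan [AMN24] use the structure of Gaussians to learn their mixtures from roughly $kd^2+k^{1.5}d^{1.75}+k^2d$ samples. Our lower bound concerns the worst class and does not apply to Gaussians.

### 9.2 General reductions

Closure properties of private *classification* were studied in [ABMS20]. For density estimation, [AAB+26] converts non-private learners into private ones, given either higher accuracy or an agnostic guarantee. At a fixed accuracy, such a conversion is impossible in general [BKMS24]. Ben-David, Bie, Kamath and Lechner [BBKL23] ask whether private learnability implies private learnability under additive contamination. In our setting of densities, Theorem 3.1 with $k=1$ answers this affirmatively, with quadratic overhead.

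### 9.3 Origins of the techniques

Running a learner on all subsets of the data is used in [ABM18, BBKL23, AAL24]. The shared thresholds in Lemma 5.4 are a form of correlated sampling [AS19], which is applied to privacy in [GKM21, BGH+23, AAB+26]. The first step of Lemma 5.3 is the standard pointwise form of approximate DP [KS14]. Our tests build on the minimum distance estimator [Yat85, DL01], and event (iii) in Section 7 is a sample compression argument [LW86]. Private selection from a data-dependent range appears in the choosing mechanism [BNSV15] and in sparse selection [GKM20].

Hard classes in which some samples describe the rest of the distribution appear in [BBKL23, BKMS24], and the latter combines this idea with fingerprinting. Our nested keys are a padded version of the Boneh–Shaw code [BS98]. See [BUV14, PTU24] for fingerprinting and padding in privacy lower bounds. Beta priors were used for private selection by Steinke and Ullman [SU17]. The calculation that ends Section 8.4 is a standard fingerprinting argument, with a prior of the kind used in [PTU24].

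## Appendix

Both claims below are standard. We include their short proofs.

**Claim A.1 ([Hoe63]).** *Let $\phi:\mathcal X^m\to[0,1]$ have mean at most $1/3$ under $f^m$, and let $Y$ be an $m\times r$ array of i.i.d. samples from $f$. Then $\Pr[r^{-m}\sum_I\phi(Y_I)>1/2]\le e^{-r/18}$.*

*Proof.* For $I\in[r]^m$, let $V_I=\frac1r\sum_{t=1}^r\phi(Y_{I+(t,\dots,t)})$, with addition modulo $r$. Each $V_I$ is an average of $r$ independent variables in $[0,1]$. Hoeffding's lemma gives $\mathbb Ee^{z(V_I-1/3)}\le e^{z^2/(8r)}$ for $z>0$. The quantity in the claim is the average of the $V_I$, so by convexity it satisfies the same bound. Apply Markov's inequality with $z=2r/3$. ∎

**Claim A.2 (Releasing a stable value [TS13]).** *For some $T=O(\log(2/\delta)/\varepsilon)$, there is an $(\varepsilon,\delta)$-DP algorithm on $T$ values from a countable set with the following property. If each input equals a fixed value $x$ with probability at least $0.98$, then the output is $x$ with probability at least $2/3$.*

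*Proof.* Find the most frequent value, breaking ties in a fixed order, and let $c$ be its multiplicity. Release it if $c+\mathrm{Lap}(1/\varepsilon)>2T/3$, and otherwise output $\bot$.

If two neighbouring inputs have the same most frequent value, privacy follows from the Laplace mechanism. Otherwise $c\le T/2+1$ on both inputs, and each releases a value with probability at most $e^{-\varepsilon(T/6-1)}\le\delta$.

By Markov's inequality, $x$ occurs at least $3T/4$ times with probability at least $0.92$. The noise exceeds $-T/12$ with probability at least $0.9$. When both events hold, $x$ is released. ∎
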